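# Payoff Equivalence on Connected Type Spaces: Sharp Dimension Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the allocation rule of an incentive compatible mechanism determines payments up to a constant, if the type set $T\subset\mathbb R^k$ is only assumed to be connected. Utility is quasilinear, and it is locally Lipschitz and semiconvex in the type, uniformly over alternatives.

Connectedness is enough when $k\le 2$. For $k\ge3$ we prove that it is enough if $T$ has packing dimension less than $k/(k-1)$, or if $k=3$ and $T$ has Hausdorff dimension less than $5/4$. Both numbers are sharp. With lotteries over $k\geq 3$ objects, payoff equivalence fails on an arc of packing dimension $k/(k-1)$. It also fails on an arc of Hausdorff dimension $5/4$ when $k=3$, and of Hausdorff dimension one when $k\ge4$.

We then bound the indeterminacy of payments on finite type sets under linear utility, at a rate that is optimal for $k\ge3$, and derive conditions for the uniqueness of prices in optimal transport.

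## 1 Introduction

Payoff equivalence is the statement that two incentive compatible mechanisms with the same allocation rule charge the same payments, up to a constant. It is a converse to the envelope theorem: the allocation rule gives the marginal value of the type, and one wants to recover the value function. The standard proof integrates marginal values along a path of types. It applies to intervals (Myerson [14]), convex sets (Krishna and Maenner [9]) and smoothly connected sets (Holmström [8], Milgrom and Segal [11]). Morand, Reffett and Tarafdar ([13], Section 4.4) use a nonsmooth envelope theorem to treat Lipschitz, Clarke regular utilities on open connected sets of multidimensional types.

The path is a device of the proof, and it is natural to ask what the conclusion itself requires of the type set. Chung and Olszewski [4] show that connectedness suffices with finitely many alternatives. For lotteries they require more, namely arbitrarily fine chains of bounded length between any two types. Heydenreich, Müller, Uetz and Vohra [7] characterize payoff equivalence for a given allocation rule, which leaves open the geometry of the type sets on which it holds for every rule.

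In this paper we find exactly how large the dimension of a connected type set must be for payoff equivalence to fail. For utilities that are locally Lipschitz and semiconvex in the type, uniformly over alternatives, the answer is as follows.

| Types in | Least Hausdorff dimension of a counterexample | Least packing dimension of a counterexample |
|---|---|---|
| $\mathbb R$ or $\mathbb R^2$ | no counterexample | no counterexample |
| $\mathbb R^3$ | $5/4$ | $3/2$ |
| $\mathbb R^k$, $k\ge4$ | $1$ | $k/(k-1)$ |

Each minimum is attained by an arc, with linear utility and a continuous allocation of lotteries. The positive results assume no regularity of the mechanism, and the type set need not contain any path.

Section 2 reduces the question to a Morse–Sard problem for differences of convex functions. Two parts of that problem are classical. In the plane, the critical values of such a difference form a null set, by a theorem of Landis proved in full by Pavlica and Zajíček [15]; the first row of the table is essentially a consequence. In $\mathbb R^3$, Whitney [20] found a $C^2$ function that is not constant on an arc of critical points, and this yields a counterexample. An example of that smoothness has dimension at least two, however, and so misses every threshold in the table. To our knowledge the last two rows are new.

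Section 3 proves the positive results by comparing the Monge–Ampère measure of the value functions with Lebesgue measure on the set of payment differences. Section 4 constructs the arcs. In Section 5 we show that the same geometry governs finite type sets. With linear utility and bounded allocations, $N$ steps of length $\varepsilon$ leave an indeterminacy of order at most $\varepsilon N^{1-1/k}$, and this order is attained for $k\ge3$. The standard results that we use are listed in the Appendix.

## 2 Incentive compatible mechanisms

### 2.1 The model

An agent of type $t\in T\subset\mathbb R^k$ obtains $u(x,t)-m$ from an alternative $x\in X$ and a payment $m$. The set $X$ is arbitrary.

**Definition 1** *A mechanism consists of an allocation rule $\chi:T\to X$ and a payment rule $\mu:T\to\mathbb R$. It is incentive compatible if*
$$V(t):=u(\chi(t),t)-\mu(t)\ \ge\ u(\chi(s),t)-\mu(s)\qquad\text{for all }s,t\in T.$$
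*Payoff equivalence holds if $\mu_1-\mu_2$ is constant whenever $(\chi,\mu_1)$ and $(\chi,\mu_2)$ are both incentive compatible.*

**Assumption A.** For every point of $T$ there are an open ball $B$ centered at that point and a constant $\kappa$ such that, for all $x\in X$, the function $u(x,\cdot)$ is defined and $\kappa$-Lipschitz on $B$, and $u(x,\cdot)+\kappa|\cdot|^2$ is convex on $B$.

Assumption A holds if $u$ is $C^2$ and $X$ is a compact subset of a Euclidean space. It also allows the convex kinks created by discrete choices. In particular it holds in the *lottery model*, where
$$X=\Big\{x\in\mathbb R^k_+:\ \sum_i x_i\le1\Big\},\qquad u(x,t)=x\cdot t .$$

Several agents are handled one at a time. For dominant strategies, fix the reports of the others. For Bayesian mechanisms with independent types, let $x$ be the agent's report and $u$ the interim utility; Assumption A is preserved by taking expectations.

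Throughout, $|A|$ is the Lebesgue outer measure of a set $A$, $\mathcal H^s$ is Hausdorff measure, and $\dim_H$ and $\dim_P$ are Hausdorff and packing dimension. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2 Contact sets

Given convex functions $F_1,F_2:\mathbb R^k\to\mathbb R$, define their difference and their *contact set* by
$$w=F_1-F_2,\qquad \Gamma=\{t:\ \partial F_1(t)\cap\partial F_2(t)\ne\emptyset\}.$$
The set $\Gamma$ is closed.

**Definition 2** *A set $E\subset\mathbb R^k$ is negligible if $|w(E\cap\Gamma)|=0$ for every such pair $F_1,F_2$.*

**Proposition 3** *Under Assumption A, payoff equivalence holds if any two types belong to a connected negligible subset of $T$.*

**Proof.** Let $(\chi,\mu_1)$ and $(\chi,\mu_2)$ be incentive compatible. On a ball $B$ given by Assumption A, put
$$F_i(z)=\sup_{s\in T}\{u(\chi(s),z)-\mu_i(s)\}+\kappa|z|^2 .$$
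These functions are finite at the center of $B$, hence convex and Lipschitz on $B$. They therefore extend to finite convex functions on $\mathbb R^k$.

For $z=t\in T\cap B$, both suprema are attained at $s=t$. Thus any subgradient of $u(\chi(t),\cdot)+\kappa|\cdot|^2$ at $t$ is a subgradient of both $F_1$ and $F_2$. It follows that $T\cap B\subset\Gamma$ and that $\mu_2-\mu_1=w$ on $T\cap B$.

Countably many such balls cover $T$. Hence $\mu_2-\mu_1$ is continuous, and it maps a connected negligible subset of $T$ onto an interval of measure zero, that is, a point. ■

The next fact is the counterpart of integration along a path.

**Proposition 4** *Every set of $\sigma$-finite $\mathcal H^1$ measure is negligible.*

**Proof.** It suffices to treat a bounded Borel set $E\subset\Gamma$ with $\mathcal H^1(E)<\infty$. Let $\zeta$ and $\zeta'$ be common subgradients at $t$ and $t'$. Both numbers $F_i(t')-F_i(t)$ lie between $\zeta\cdot(t'-t)$ and $\zeta'\cdot(t'-t)$, so
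$$|w(t')-w(t)|\le(\zeta'-\zeta)\cdot(t'-t).$$
Cover the subgradients at points of $E$ by finitely many closed balls of radius $\varepsilon$. The points that have a common subgradient in a given ball form a closed set, on which $w$ is $2\varepsilon$-Lipschitz. Partitioning $E$ accordingly gives $|w(E)|\le2\varepsilon\mathcal H^1(E)$. ■

## 3 Payoff equivalence theorems

### 3.1 A central estimate on sections

Fix $F_1$ and $F_2$. Let $U:\mathbb R^k\to\mathbb R$ be a further convex function, which can be taken to be zero until Section 3.3, and put
$$F=F_1+F_2+U+|\cdot|^2 .$$
Its Monge–Ampère measure is $M_F(A)=|\partial F(A)|$. For $h>0$ define
$$\delta_t(v)=F(t+v)+F(t-v)-2F(t),\qquad S_t(h)=\{v:\ \delta_t(v)\le h\}.$$
The *section* $S_t(h)$ is a symmetric convex body contained in the ball of radius $\sqrt h$. Let $a_j(t,h)$ be the largest radius of a $j$-dimensional disc centered at $0$ and contained in $S_t(h)$. By John's theorem,
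$$\sqrt h\ge a_1\ge\dots\ge a_k,\qquad c\,a_1\cdots a_k\le|S_t(h)|\le C\,a_1\cdots a_k. \tag{1}$$

For $t\in\Gamma$, choose $\zeta\in\partial F_1(t)\cap\partial F_2(t)$ and $\eta\in\partial U(t)$. Put $\xi=2\zeta+\eta+2t$ and $\psi_t(v)=F(t+v)-F(t)-\xi\cdot v$. The two numbers $F_i(t+v)-F_i(t)-\zeta\cdot v$ are nonnegative, and their difference is $w(t+v)-w(t)$. Therefore
$$|w(t+v)-w(t)|+|v|^2\ \le\ \psi_t(v)\ \le\ \delta_t(v). \tag{2}$$

The first half of the next proof is Alexandrov's estimate. The use of sections, after adding a quadratic, to measure an exceptional set is borrowed from the theory of the Monge–Ampère equation (see Figalli [5] and Mooney [12]).

**Lemma 5** *For $m\in\mathbb N$ let*
$$G_m=\{t\in\Gamma:\ |t|\le m,\ \ |S_t(h)|\ge h^{k-1}/m\ \text{ for all }0<h\le1\}.$$
*Then $w(\Gamma\setminus\bigcup_mG_m)$ has measure zero.*

**Proof.** Let $t\in\Gamma$, $S=S_t(h)$ and $\Sigma=\{\psi_t\le h\}$, and let $\Sigma^\circ$ be the polar body of $\Sigma$. If $p\in h\Sigma^\circ$, the function $\psi_t(v)-p\cdot v$ vanishes at $0$ and is nonnegative on the boundary of $\Sigma$. It thus has a minimum in the interior of $\Sigma$, so $\xi+p\in\partial F(t+\Sigma)$. Hence $M_F(t+\Sigma)\ge h^k|\Sigma^\circ|$.

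Next, $\Sigma\cap(-\Sigma)\subset S_t(2h)\subset2S$. Taking polars gives $\frac12S^\circ\subset\Sigma^\circ-\Sigma^\circ$. By the Rogers–Shephard inequality and John's theorem, $|\Sigma^\circ|\ge c|S^\circ|\ge c/|S|$. Thus
$$M_F(t+\Sigma)\ge c\,h^k/|S_t(h)|. \tag{3}$$

Fix an integer $R$, and define a finite measure on the line by
$$\rho(A)=M_F(\{z:|z|\le R+1,\ w(z)\in A\}).$$
By the maximal inequality, for every $y$ outside a null set there is $C_y$ such that $\rho([y-h,y+h])\le C_yh$ for all $h>0$. Suppose that $|t|\le R$ and that $y=w(t)$ is such a value. For $h\le1$, inequality (2) gives
$$M_F(t+\Sigma)\le\rho([y-h,y+h])\le C_yh .$$
By (3), $t$ belongs to some $G_m$. Letting $R$ vary proves the lemma. ■

### 3.2 Types of dimension two and three

Lemma 5 gives a short proof of the theorem of Landis and of Pavlica and Zajíček [15], in the form that we need. The final density argument is standard (compare Bates [2]).

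**Proposition 6** *The plane is negligible.*

**Proof.** Let $k=2$ and $t\in G_m$. By (1), $a_2(t,h)\ge c\sqrt h$ for $h\le1$. By (2) and the boundedness of $w$ on $G_m$,
$$|w(t)-w(t')|\le C|t-t'|^2$$
on $G_m$, and hence on its closure $G$. In particular, $w$ maps null subsets of $G$ to null sets.

Fix an integer $J$. Call a dyadic square of side $\ell\le1$ *full* if $G$ meets each of its $J^2$ congruent subsquares. Two points of $G$ in a full square are joined in $G$ by at most $2J$ steps of length at most $3\ell/J$. Their values under $w$ therefore differ by at most $C\ell^2/J$.

By the density theorem, the maximal full squares cover almost all of $G$. They do not overlap, and they lie in a fixed bounded set. Thus $|w(G)|\le C/J$ for every $J$, and Lemma 5 completes the proof. ■

In three dimensions sections need not be round. Narrow sections will be counted by their volume, and wide ones by a line that crosses many of them. The two counts agree at the exponent $5/4$.

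**Proposition 7** *Every $E\subset\mathbb R^3$ with $\mathcal H^{5/4}(E)=0$ is negligible.*

**Proof.** By Lemma 5 it suffices to show that
$$|w(A)|\le Cr^{5/4}\quad\text{for every }A\subset G_m\text{ of diameter at most }r\le1, \tag{4}$$
with $C$ independent of $A$ and $r$.

Put $h=r^{3/2}$, and consider finitely many points $t_i\in A$ whose values $w(t_i)$ are at least $3h$ apart. We show that there are at most $Cr^{-1/4}$ of them. Applied to a maximal family, this covers $w(A)$ by $Cr^{-1/4}$ intervals of length $6h$, which proves (4).

By (2), the sets $t_i+S_{t_i}(h)$ are disjoint. Let $B$ be a closed ball of radius $2r$ centered at a point of $A$. The John ellipsoid of $S_{t_i}(h)$ has semiaxes $e_1\ge e_2\ge e_3$ with $e_1\le\sqrt h$ and $e_1e_2e_3\ge ch^2$.

*Points with $e_2<r$.* The set $(t_i+S_{t_i}(h))\cap B$ contains an ellipsoid with semiaxes $\min\{e_1,r\}$, $e_2$ and $e_3$. Since $r\le\sqrt h$, its volume is at least
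$$c\,h^2\,r/\sqrt h=c\,r^{13/4}.$$
There are therefore at most $Cr^{-1/4}$ such points.

*Points with $e_2\ge r$.* The set $t_i+S_{t_i}(h)$ contains a two-dimensional disc of radius $r$ lying in $B$. The projection of this disc along some coordinate axis has area at least $\pi r^2/\sqrt3$, while the projection of $B$ has area $4\pi r^2$. Hence some line meets at least a fraction $1/21$ of these discs.

Relabel so that the line meets discs $1,\dots,n$ in this order, at points $z_1,\dots,z_n$. By (2),
$$\psi_{t_i}(z_i-t_i)\le h,\qquad \psi_{t_i}(z_j-t_i)\ge|w(z_j)-w(t_i)|\ge2h\quad(j\ne i).$$
Let $\ell_i=|z_{i+1}-z_i|$, and let $s_i=(F(z_{i+1})-F(z_i))/\ell_i$. Since $\psi_{t_i}(\cdot-t_i)$ differs from $F$ by an affine function,
$$s_i-s_{i-1}\ge h/\ell_i\qquad(1<i<n).$$
The slopes $s_i$ are bounded by the Lipschitz constant of $F$ on the ball of radius $m+2$ about the origin. So $\sum_{1<i<n}h/\ell_i\le C$, whereas $\sum\ell_i\le4r$. The Cauchy–Schwarz inequality gives
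$$n\le 2+C\sqrt{r/h}\le Cr^{-1/4}.\qquad ■$$

### 3.3 Types of any dimension

We first show that the points at which $F$ is nearly affine in several directions carry little Monge–Ampère measure. The proof uses Minty's parametrization of a subdifferential, as in the study of singular sets by Alberti and Ambrosio [1].

**Lemma 8** *Let $B$ be a closed ball of radius $r$ on which the subgradients of $F$ have norm at most $\Lambda$. Let $0<d_1\le\dots\le d_k\le1$, and let $A$ be the closed set of $t\in B$ such that $a_j(t,rd_j)\ge r$ for every $j$ with $d_j<1$. Then*
$$M_F(A)\le C\,d_1\cdots d_k,$$
*where $C$ depends only on $k$ and $\Lambda$.*

**Proof.** Translate so that $B$ is centered at $0$. Put $Y=\partial F(A)$ and $d_{k+1}=1$. We claim that the part of $Y$ in any ball of radius $D=d_{j+1}$ can be covered by $C(D/d)^{k-j}$ balls of radius $d=d_j$. This is trivial if $d=1$, so assume $d<1$.

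The function
$$W(x)=r^{-1}\max_{|z|\le2r}\{x\cdot z-F(z)\}$$
is convex and $2$-Lipschitz. The map $J=(I+D\,\partial W)^{-1}$ is thus $1$-Lipschitz and moves points by at most $2D$. For $x\in Y$, let
$$Z_x=\{z:\ |J(z)-x|\le5d\}.$$

We bound $|Z_x|$ from below. Choose $t\in A$ with $x\in\partial F(t)$. Choose a $j$-dimensional subspace $L$ such that $\delta_t(v)\le rd$ for all $v\in L$ with $|v|\le r$, and let $P$ be the orthogonal projection onto $L$. The maximum defining $W(x)$ is attained at $t$, and $F(t+v)-F(t)-x\cdot v\le\delta_t(v)$. Using $z=t+ry/|y|$ in the definition of $W(x+y)$, we get
$$W(x+y)\ge W(x)+y\cdot t/r+|y|-d\qquad(y\in L).$$

Let $p\in L$ with $|p|\le1/2$. By the last inequality, $W(x+y)-y\cdot(t/r+p)$ attains its minimum over $L$ at some $y$ with $|y|\le2d$. There is then $g\in\partial W(x+y)$ with $Pg=Pt/r+p$. Since $J(x+y+Dg)=x+y$, the set $Z_x$ contains the ball of radius $d$ about $x+Dg$. The center of this ball projects to $P(x+Dt/r)+Dp$. Letting $p$ vary, Fubini's theorem gives
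$$|Z_x|\ge c\,D^jd^{k-j}.$$

For points $x$ that lie in a ball of radius $D$ and are more than $10d$ apart, the sets $Z_x$ are disjoint and lie in a ball of radius $8D$. There are at most $C(D/d)^{k-j}$ such points, and the claim follows.

Finally, cover $Y$ by $C$ unit balls and apply the claim for $j=k,\dots,1$. This gives
$$|Y|\le C\,d_1^k\prod_{j=1}^k(d_{j+1}/d_j)^{k-j}=C\,d_1\cdots d_k.\qquad ■$$

**Proposition 9** *For $k\ge3$, every $E\subset\mathbb R^k$ with $\dim_PE<k/(k-1)$ is negligible.*

**Proof.** Choose $\dim_PE<p<q<q'<k/(k-1)$. After a countable decomposition and passage to closures, we may assume that $E$ is a compact subset of $\Gamma$ which, for each $r\le1$, is covered by $Cr^{-p}$ balls of radius $r$. Suppose that $|w(E)|>0$.

*Step 1: the choice of $U$.* Send each $y\in w(E)$ to the lexicographically least point of $E\cap w^{-1}(y)$. This Borel map carries normalized Lebesgue measure on $w(E)$ to a probability measure $\pi$ on $E$.

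By Brenier's theorem, there is a convex function $\varphi$ on the open unit cube $Q$ whose gradient carries Lebesgue measure to $\pi$. Take
$$U(t)=\sup_{x\in Q}\{x\cdot t-\varphi(x)\}.$$
Then $U$ is finite, and $x\in\partial U(\nabla\varphi(x))$ for almost every $x\in Q$. Consequently
$$\pi\le M_U\le M_F .$$
Moreover, $w$ carries $\pi$ to an absolutely continuous measure. By Lemma 5, $\pi$-almost every point lies in some $G_m$.

*Step 2: an upper bound at each radius.* For $t\in E$ and $R>0$ define
$$n_j(R)=\sup\{n\ge0:\ a_j(t,e^{-R-n})\ge e^{-R}\},$$
with $\sup\emptyset=0$. By (1), $R\geq n_1\ge\dots\ge n_k$. Each $n_j$ is nondecreasing in $R$, because $\lambda S_t(h)\subset S_t(\lambda h)$ for $0<\lambda\le1$.

Let $R$ be an integer, and suppose that $\sum_jn_j(R)>qR+k+1$. Then there are integers $m_1\ge\dots\ge m_k\ge0$ with sum $\lceil qR\rceil$ such that $m_j<n_j(R)$ whenever $m_j>0$. There are at most $CR^k$ such vectors. Apply Lemma 8, with $r=e^{-R}$ and $d_j=e^{-m_j}$, to each vector and to each of the $Ce^{pR}$ covering balls. The points $t$ in question have $\pi$-measure at most $CR^ke^{(p-q)R}$.

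These bounds are summable. By the Borel–Cantelli lemma and monotonicity, we can fix a point $t$ that lies in some $G_m$, and a number $R_0$, such that
$$\sum_jn_j(R)\le q'R\qquad\text{for all real }R\ge R_0. \tag{5}$$

*Step 3: a lower bound at each height.* Put $\nu_j(s)=\max\{0,\ s+\log a_j(t,e^{-s})\}$. By (1) and the definition of $G_m$,
$$\nu_j(s)\le s/2,\qquad\sum_j\nu_j(s)\ge s-C. \tag{6}$$

*Step 4: averaging over scales.* If $0<n<\nu_j(s)$ and $R=s-n$, then $s/2\le R\le s$ and $n\le n_j(R)$. This change of variables gives, for $S>2R_0$,
$$\int_{2R_0}^S\frac{\nu_j(s)}{s^2}\,ds\le\int_{R_0}^S\int_0^{n_j(R)}\frac{dn\,dR}{(R+n)^2}=\int_{R_0}^S\frac{n_j(R)}{R+n_j(R)}\,\frac{dR}R .$$
Sum over $j$. On the left use (6). On the right use (5) and the concavity of $\theta\mapsto\theta/(1+\theta)$. We obtain
$$\log S-C\le\frac{kq'}{k+q'}\log S .$$
Since $q'<k/(k-1)$, the coefficient on the right is less than one. This is a contradiction for large $S$. ■

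### 3.4 The main result

**Theorem 10** *Under Assumption A, payoff equivalence holds if any two types belong to a connected set $E\subset T$ that satisfies one of the following conditions:*

*(a) $k\le2$;*

*(b) $k\ge3$ and $\dim_PE<k/(k-1)$;*

*(c) $k=3$ and $\mathcal H^{5/4}(E)=0$;*

*(d) $E$ has $\sigma$-finite $\mathcal H^1$ measure.*

**Proof.** Such sets are negligible by Propositions 4, 6, 7 and 9. Apply Proposition 3. ■

**Remark 11** Open connected type sets are covered by (d). On those sets, [13] allows utilities that are only Clarke regular, a case not contained in Theorem 10. On general connected sets, semiconvexity cannot be weakened in this way. Let $T$ be the von Koch curve. Its usual parametrization satisfies $|\gamma(s)-\gamma(s')|^\alpha\ge c|s-s'|$ with $\alpha=\log4/\log3$. Take $X=T$ and the $C^1$ utility $u(x,t)=-|x-t|^\alpha$. Then $\chi(t)=t$ is implemented both by $\mu=0$ and by $\mu=c\gamma^{-1}$.

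## 4 Sharpness of the thresholds

### 4.1 A family of arcs

As in Whitney [20], we pass an arc through a Cantor set, here in the order of Peano's curve. The new feature is that the coordinates are subdivided according to a schedule that we are free to choose.

A *schedule* is a sequence $i_1,i_2,\dots$ in $\{1,\dots,k\}$ in which every value occurs infinitely often. Let $\tau_i(n)$ count the occurrences of $i$ among the first $n$ terms, and put
$$\tau_n=\tau_{i_n}(n),\qquad D_n=n-2\tau_n .$$
Suppose that there are weights $\omega_n>0$ with
$$\sum_n1/\omega_n\le3,\qquad\sum_n\omega_n3^{-D_n}<\infty. \tag{7}$$
Define
$$g_n=\omega_n3^{\tau_n-n},\qquad \ell_i(n)=\tfrac23\,3^{-\tau_i(n)}\sum_{m>n,\ i_m=i}\omega_m3^{-D_m}. \tag{8}$$
Then $\ell_i(n-1)=3\ell_i(n)+2g_n$ if $i=i_n$, and $\ell_i(n-1)=\ell_i(n)$ otherwise.

Start with the interval $[0,\ell_i(0)]$ on each axis $i$. At stage $n$, remove two open *gaps* of length $g_n$ from every interval on axis $i_n$, leaving three closed intervals of equal length. After stage $n$, the products of the remaining intervals form $3^n$ disjoint boxes with sides $\ell_i(n)$. Their unions decrease to a Cantor set $K$.

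We give each box an entry corner, and call the opposite corner its exit. The initial box is entered at the origin. When a box is split, order its three children starting from its entry, which is also the entry of the first child. From the exit of the first child, draw the segment parallel to axis $i_n$ across the gap. Its other end is the entry of the second child. Join the second child to the third in the same way. Since three is odd, the exit of the third child is the exit of the parent. We call these segments *connectors*.

Let $T$ be the union of $K$ and all the connectors. Divide $[0,1]$ recursively into fifths, assigned alternately to children and to connectors. The pieces do not overlap and the diameters of the boxes tend to zero, so this parametrizes $T$ continuously and injectively. Thus $T$ is an arc.

Define $w:K\to[0,1]$ by requiring it to map the points in the $j$th box of stage $n$ into $[(j-1)3^{-n},j3^{-n}]$. The two ends of a connector receive the same value, and we extend $w$ to the connector by that value. At the two ends of $T$, $w$ equals $0$ and $1$.

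**Lemma 12** *In the lottery model on $T$, there are a continuous injective allocation rule $\chi$ and continuous payment rules $\mu_0,\mu_1$, both incentive compatible with $\chi$, such that $\mu_0-\mu_1=w/12$.*

**Proof.** Let $f_i$ equal $6\cdot3^{-n}/g_n^2$ on each gap of stage $n$ on axis $i$, and zero elsewhere. There are $2\cdot3^{\tau_n-1}$ gaps of stage $n$, so
$$\sum_i\int f_i=\sum_n4/\omega_n\le12 .$$
Put $\Phi(t)=\sum_i\int_0^{t_i}(t_i-s)f_i(s)\,ds$ and $\chi=\nabla\Phi/12$. Then $\chi$ is continuous and its values are lotteries. It is injective on $T$ because the gaps are dense in each initial interval.

We claim that, for $t,t'\in T$,
$$\Phi(t')-\Phi(t)-\nabla\Phi(t)\cdot(t'-t)=\sum_i\int_{t_i}^{t_i'}(t_i'-s)f_i(s)\,ds\ \ge\ |w(t')-w(t)|. \tag{9}$$
Every integral is nonnegative. Say that a gap on axis $i$ *separates* $t$ and $t'$ if it lies entirely between $t_i$ and $t_i'$. A separating gap of stage $n$ contributes at least $3^{1-n}$ to the sum. It therefore suffices to show that $|w(t')-w(t)|\le3^{1-n}$ whenever no gap of stage less than $n$ separates the two points.

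A point of $T$ has at most one coordinate in a gap. Moving that coordinate to either end of the gap gives a point of $K$ with the same value of $w$. If $t_i$ and $t'_i$ lie in the same gap, move both to its left end. Otherwise move each coordinate that lies in a gap to the end facing the other point. No new separating gap is created. The resulting points of $K$ thus lie in the same box of stage $n-1$, which proves (9).

For $\theta\in\{0,1\}$, put $V_\theta=(\Phi+\theta w)/12$ and $\mu_\theta(t)=\chi(t)\cdot t-V_\theta(t)$. By (9),
$$V_\theta(t')\ge V_\theta(t)+\chi(t)\cdot(t'-t),$$
which is incentive compatibility. ■

### 4.2 The extremal schedules

**Theorem 13** *In the lottery model, payoff equivalence fails:*

*(i) on an arc of packing dimension $k/(k-1)$, for every $k\ge3$;*

*(ii) on an arc of Hausdorff dimension $5/4$, for $k=3$;*

*(iii) on an arc of Hausdorff dimension $1$, for every $k\ge4$.*

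**Proof.** Take $\omega_n=n^2$. Each schedule below has two properties: no value occurs twice in a row, and $D_n\ge c\sqrt n-C$.

The second property gives $\sum n^23^{-\varepsilon D_n}<\infty$ for every $\varepsilon>0$, so (7) holds and Lemma 12 applies. The first gives $m-2\tau_i(m)\ge n-2\tau_i(n)-1$ for all $m\ge n$. By (8), for $0<\varepsilon<1$,
$$\ell_i(n)\le C_\varepsilon\,3^{-(1-\varepsilon)(n-\tau_i(n))}. \tag{10}$$
The set $T\setminus K$ lies in countably many segments, so it is enough to bound the dimension of $K$ from above. The matching lower bounds follow from Theorem 10 in (i) and (ii), and from the fact that $T$ is an arc in (iii).

(i) Use the periodic schedule $1,2,\dots,k,1,2,\dots$, for which $D_n\ge n/3-2$. By (10), for every $n$ the set $K$ is covered by $3^n$ boxes of diameter at most $C_\varepsilon3^{-(1-\varepsilon)(1-1/k)n}$. Hence $\dim_PK\le k/(k-1)$.

(ii) Begin with $1,2,3$ and continue in blocks. If $n_0$ terms have been chosen, put $N=n_0^2$ and append the word
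$$(23)^{2N}\,(13)^N\,(12)^N\,(1213)^N,$$
where exponents denote repetition. Each value occurs $4N$ times in the block, so the three counts are equal at the start of every block. Within the block, $D_n\ge n_0/3-1$ and $n\le13n_0^2$. The two required properties follow.

Now stop the subdivision of each axis at a different position in the block:

| Axis | Position in the block | Occurrences of this axis | Occurrences of the others |
|---|---|---|---|
| 1 | $4N$ | $0$ | $4N$ |
| 2 | $6N$ | $2N$ | $4N$ |
| 3 | $7N$ | $3N$ | $4N$ |

By (10), the products of the resulting intervals cover $K$ by $3^{n_0+5N}$ boxes of diameter at most $C_\varepsilon3^{-4(1-\varepsilon)N}$. Since $n_0/N\to0$, we get $\dim_HK\le5/4$.

(iii) It suffices to take $k=4$, since further coordinates can be set to zero. Begin with $1,2,3,4$ and append blocks $(34)^N(12)^N$, again with $N=n_0^2$. The two properties hold as before. Stop axes 1 and 2 at position $2N$ in the block, and axes 3 and 4 at position $3N$. This covers $K$ by $3^{n_0+2N}$ boxes of diameter at most $C_\varepsilon3^{-2(1-\varepsilon)N}$. Hence $\dim_HK\le1$. ■

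## 5 Applications and Extensions

### 5.1 Finite type sets

On a finite type set payments are generally not unique, and the question is how far apart they can be. Adding the incentive constraints along $N$ steps of length $\varepsilon$ gives a bound of order $\varepsilon N$. The constraints between types that are not neighbors improve this.

**Theorem 14** *Let $u(x,t)=x\cdot t$, with $X$ contained in the unit ball of $\mathbb R^k$. Let $t_0,\dots,t_N\in T$ satisfy $|t_i-t_{i-1}|\le\varepsilon$. If $(\chi,\mu_1)$ and $(\chi,\mu_2)$ are incentive compatible and $w=\mu_2-\mu_1$, then*
$$|w(t_N)-w(t_0)|\le C\,\varepsilon N^{1-1/k},$$
*where $C$ depends only on $k$. For $k\ge3$, every $\varepsilon>0$ and every large $N$, the bound is attained in the lottery model up to a factor depending only on $k$.*

**Proof.** Write $x_i=\chi(t_i)$, $w_i=w(t_i)$ and $h_i=|w_i-w_{i-1}|$. We may assume that $w_0=0$ and $w_N=\Delta>0$. Let $\bar V$ be the average of the two payoff functions. Incentive compatibility gives, for $t\in T$,
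$$b_i(t):=\bar V(t)-\bar V(t_i)-x_i\cdot(t-t_i)\ge|w(t)-w_i|/2 .$$
Since $b_i(t_{i-1})+b_{i-1}(t_i)=(x_i-x_{i-1})\cdot(t_i-t_{i-1})$, both $h_i$ and $b_{i-1}(t_i)$ are at most $\varepsilon|x_i-x_{i-1}|$. In particular $\Delta\le2\varepsilon N$.

For $h_i>0$, let $\sigma_i$ be the segment of length $h_i/(2\varepsilon)$ that starts at $x_i$ and points toward $x_{i-1}$. A point $x=(1-\lambda)x_i+\lambda x_{i-1}$ of $\sigma_i$ has $\lambda\le1/2$, and
$$\bar V(t)-\bar V(t_i)-x\cdot(t-t_i)=(1-\lambda)b_i(t)+\lambda\,[b_{i-1}(t)-b_{i-1}(t_i)]\ge\tfrac14|w(t)-w_i|-\tfrac12h_i .$$
Adding two such inequalities yields
$$(x-x')\cdot(t_i-t_j)\ge\tfrac12(|w_i-w_j|-h_i-h_j)\qquad(x\in\sigma_i,\ x'\in\sigma_j). \tag{11}$$

For $0<y<\Delta$, let $i(y)$ be the first index with $w_i\ge y$. This function is nondecreasing, and $|w_{i(y)}-y|<h_{i(y)}$. Apply the maximal inequality to its Stieltjes measure. We obtain a set $Y$ with $|Y|\ge\Delta/2$ on which
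$$|i(y)-i(y')|\le CN|y-y'|/\Delta .$$
By the Vitali lemma, there is a finite set $Y'\subset Y$ such that the intervals $[y-4h_{i(y)},\,y+4h_{i(y)}]$, $y\in Y'$, are disjoint and $\sum_{y\in Y'}h_{i(y)}\ge c\Delta$.

Take distinct $y,y'\in Y'$, and let $i=i(y)$ and $j=i(y')$. The right side of (11) is at least $|y-y'|/4$, while $|t_i-t_j|\le C\varepsilon N|y-y'|/\Delta$. The segments $\sigma_i$ and $\sigma_j$ are therefore at distance at least $c\Delta/(\varepsilon N)$. Tubes of one third of this radius around the selected segments are disjoint and lie in a fixed ball. Comparing volumes,
$$\frac\Delta\varepsilon\Big(\frac\Delta{\varepsilon N}\Big)^{k-1}\le C,$$
which is the asserted bound.

For sharpness, fix $n$, and use Lemma 12 with the periodic schedule and $\omega_m=(1+|m-n|)^2$. By (8), the boxes of stage $n$ have diameter at most $\varepsilon_n=C3^{-(1-1/k)n}$. The fewer than $3^n$ connectors between them have total length at most
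$$C\sum_{m\le n}\omega_m3^{m/k}\le C3^n\varepsilon_n .$$
The ends of the arc are thus joined by at most $C3^n$ steps of length at most $\varepsilon_n$. Between these ends the payment difference changes by $1/12$. Repeating points, and rescaling types and payments by a common factor, gives every large $N$ and every $\varepsilon$. ■

A chain with steps at most $\varepsilon$ and total length $L\ge\varepsilon$ has a subchain with the same ends and at most $L/\varepsilon+1$ steps, each of length at most $2\varepsilon$. The indeterminacy between its ends is therefore at most $C\varepsilon^{1/k}L^{1-1/k}$. For bounded $L$, this gives a rate in the theorem of Chung and Olszewski [4]. For $k\ge2$, it also shows that their conclusion holds as long as $L=o(\varepsilon^{-1/(k-1)})$.

### 5.2 Lotteries over two objects

In the plane the results give a necessary and sufficient condition.

**Corollary 15** *In the lottery model with $k=2$ and $T$ bounded, payoff equivalence holds if and only if the closure of $T$ is connected.*

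**Proof.** The functions $F_i(z)=\sup_s\{\chi(s)\cdot z-\mu_i(s)\}$ are finite and convex on $\mathbb R^2$. Their contact set is closed and contains $T$. If $\overline T$ is connected, Proposition 6 shows that $F_1-F_2$ is constant on it.

Otherwise $T$ splits into nonempty sets $T_0$ and $T_1$ at a distance $d>0$. Choose $t_*$ and $a>0$ so that $\chi(t)=a(t-t_*)$ is a lottery for every $t\in T$. The payoff functions $\frac a2|t-t_*|^2$ and $\frac a2|t-t_*|^2+\frac a2d^2\mathbf 1_{T_1}(t)$ are both incentive compatible with $\chi$. ■

### 5.3 Conditions on the allocation rule

The dimension conditions can be placed on alternatives instead of types. The type space may then be infinite dimensional.

**Corollary 16** *Let $T$ be any connected topological space and $X\subset\mathbb R^k$. Suppose that the functions $u(x,\cdot)$, $x\in X$, are equicontinuous, and that Assumption A holds with the roles of types and alternatives exchanged. If $E=\chi(T)$ satisfies one of (a)–(d) in Theorem 10, then $\chi$ determines incentive compatible payments up to a constant. The set $\chi(T)$ need not be connected.*

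**Proof.** The two payoff functions $V_i$ are continuous by equicontinuity. Put $P_i(x)=\sup_t\{u(x,t)-V_i(t)\}$. At $x=\chi(t)$, both suprema are attained at $t$, and $P_i(\chi(t))=\mu_i(t)$. The argument of Proposition 3 shows that $(P_1-P_2)(\chi(T))$ is null. This set is $(V_2-V_1)(T)$, which is an interval. ■

### 5.4 Prices in optimal transport

Let $P$ and $Q$ be probability measures with compact supports $T\subset\mathbb R^k$ and $X\subset\mathbb R^n$, and let $u$ be a $C^2$ surplus function on $\mathbb R^n\times\mathbb R^k$. *Kantorovich potentials* are continuous functions $V$ on $T$ and $p$ on $X$ that minimize $\int V\,dP+\int p\,dQ$ subject to $V(t)+p(x)\ge u(x,t)$. They are the equilibrium payoffs and prices of the corresponding matching market. Their uniqueness is studied by Staudt, Hundrieser and Munk [18], and by Ford [6] for supports connected by rectifiable paths.

**Corollary 17** *If $T$ is connected and satisfies one of (a)–(d) in Theorem 10, the potentials are unique up to replacing $(V,p)$ by $(V+a,p-a)$ with $a\in\mathbb R$. In particular this holds for every connected support in the plane. For $u(x,t)=x\cdot t$, uniqueness fails for some pair $P,Q$ with $T$ any of the arcs constructed in Theorem 13 and $X$ also an arc.*

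**Proof.** By Kantorovich duality, every pair of potentials satisfies $V(t)+p(x)=u(x,t)$ on the support of a fixed optimal coupling. By compactness, this support projects onto $T$ and onto $X$. For each $t$, choose $\chi(t)$ so that $(t,\chi(t))$ lies in it. Then $(\chi,p\circ\chi)$ is incentive compatible, with payoff function $V$. Theorem 10 determines $V$ up to a constant, and the equality then determines $p$.

For the last statement, take $\chi$ from Lemma 12 and any $P$ with support $T$. Let $Q$ be the image of $P$ under $\chi$. Both pairs $(V_\theta,\mu_\theta\circ\chi^{-1})$ are feasible and satisfy the constraint with equality on the graph of $\chi$. Both are therefore optimal. ■

## 6 Appendix: Mathematical Tools

**Dimension and covering** (Mattila [10]). The packing dimension of $E$ is the infimum of the numbers $p$ for which $E$ is a countable union of sets, each covered by $O(r^{-p})$ balls of radius $r$ as $r\to0$. For a finite measure $\rho$ on $\mathbb R$, the maximal inequality states that
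$$\big|\{y:\ \sup_{h>0}\rho([y-h,y+h])/h>\lambda\}\big|\le C\rho(\mathbb R)/\lambda .$$
The Vitali lemma states that a family of nondegenerate closed intervals of bounded length has a disjoint subfamily whose fivefold enlargements cover its union.

**Convex bodies** (Schneider [17]). The polar of $S$ is $S^\circ=\{p:\ p\cdot v\le1\text{ for all }v\in S\}$. By John's theorem, a symmetric convex body $S\subset\mathbb R^k$ satisfies $\mathcal E\subset S\subset\sqrt k\,\mathcal E$ for an ellipsoid $\mathcal E$ centered at $0$. Consequently $|S||S^\circ|\ge c$, with $c$ depending only on $k$. The Rogers–Shephard inequality states that $|S-S|\le\binom{2k}k|S|$ for every convex body.

**Convex functions.** For a finite convex function $F$ on $\mathbb R^k$, the formula $M_F(A)=|\partial F(A)|$ defines a locally finite Borel measure, and $M_{F+G}\ge M_F+M_G$ for convex $G$ (Figalli [5], Chapter 2). For $D>0$, the map $(I+D\,\partial F)^{-1}$ is single-valued, defined on all of $\mathbb R^k$, and $1$-Lipschitz (Rockafellar [16], Section 31).

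**Transport** (Brenier [3], Villani [19]). Every compactly supported probability measure on $\mathbb R^k$ is the image of Lebesgue measure on the unit cube under the gradient of a convex function. For a continuous surplus and compact supports, optimal couplings and continuous potentials exist, and the two problems have the same value.
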